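# Bounding Weighted Counterfactual Regret without Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) solves imperfect-information games by running a local learner at every decision node. Xu et al. [2024] introduced PWCFR+, a variant that uses predictions and weights its regrets and its average strategy by two different sequences. Their main theorem bounds its distance from equilibrium, and their proof passes through optimistic Online Mirror Descent (OMD). This work proves the theorem directly in two steps. Expanding one square bounds the regret when the two sequences agree. Stopping that bound at a random iteration gives the general case. The proof is self-contained, keeps the original hypotheses, and removes a factor of $\sqrt2$, so the non-predictive theorem becomes a special case. The same square shows that, under simultaneous updates, the discounted variants DCFR+ and PDCFR+ converge for hyperparameters that the original theorems exclude.

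## 1 Introduction

In an imperfect-information game (IIG), players act without seeing everything their opponents know. For two-player zero-sum (2p0s) IIGs, a standard way to approximate a Nash equilibrium (NE) is counterfactual regret minimization (CFR) [Zinkevich et al., 2007]. Its usual local learners are Regret Matching (RM) [Hart and Mas-Colell, 2000] and RM+ [Tammelin, 2014]. Both have a short analysis that goes back to Blackwell [1956]: each new regret vector is orthogonal to the positive part of the accumulated one, so the squared norm of that part grows slowly.

Faster variants add discounting [Brown and Sandholm, 2019] or prediction [Farina et al., 2021]. Xu et al. [2024] combine the two in PWCFR+. Their main result, Theorem 4 of their paper, bounds its equilibrium error in terms of the prediction errors and two weighting sequences. Following Farina et al. [2021], they identify the algorithm with optimistic Online Mirror Descent (OMD) and carry both sequences through the OMD analysis. A separate proof treats the non-predictive algorithm WCFR+.

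The work closest to ours is that of D'Orazio and Huang [2021]. Using the smoothness and convexity of a potential, they show that the squared norm of the regret vector of predictive RM+ is at most the sum of the squared prediction errors. Zhang et al. [2025] use a bound of the same kind for a modified algorithm. These bounds concern a single weighting of the iterations. We know of no proof of the two-sequence theorem other than the one through OMD.

We show that the theorem needs little more than the classical analysis of RM:

- We handle prediction by one substitution, a coordinatewise maximum. It reduces the inequality of D'Orazio and Huang for RM+ to the expansion of a square.
- We handle the second sequence by one use of Jensen's inequality. The hypothesis on the weights says exactly that their normalized ratio is the tail of a probability distribution on the iterations.
- As a by-product, we obtain a convergence rate for DCFR+ and PDCFR+ for every $\alpha>0$ and $\gamma\ge0$.

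The second step is a form of summation by parts, which is familiar from weighted averaging in CFR+ [Tammelin et al., 2015; Brown and Sandholm, 2019]. Yang et al. [2026] similarly write discounted regret as a mixture of regrets over intervals. Our contribution is the short route to the two-sequence theorem, and we do not claim either the one-sequence inequality or this general device as new.

## 2 Preliminaries

This section fixes the notation for games, regrets and algorithms. Throughout, $\|\cdot\|$ is the Euclidean norm. Vector inequalities, maxima and $[\cdot]^+=\max\{\cdot,0\}$ are coordinatewise.

### 2.1 Sequential Decision Process

Each player has a finite tree of **decision nodes** with root $o$. Node $j$ has a finite action set $\mathcal A_j$, and $C_{j,a}$ is the set of the player's decision nodes that can come next after action $a$. Every node other than $o$ lies in exactly one such set.

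A **sequence-form strategy** $\dot x$ consists of nonnegative blocks $\dot x_j\in\mathbb R^{\mathcal A_j}$ with

$$
\|\dot x_o\|_1=1,\qquad \|\dot x_{j'}\|_1=\dot x_j[a]\quad\text{for } j'\in C_{j,a}. \tag{1}
$$

In particular, $\|\dot x_j\|_1\le1$ for all $j$. A **local strategy** $x_j$ is a distribution on $\mathcal A_j$. Local strategies determine a sequence-form strategy through (1) and $\dot x_j=\|\dot x_j\|_1\,x_j$.

The two players have strategy spaces $\mathcal X,\mathcal Y$ and disjoint node sets $\mathcal J_x,\mathcal J_y$, whose union is $\mathcal J$. Player 1 pays $\dot x^\top A\dot y$ to player 2. The **gap** of a profile is

$$
\operatorname{gap}(\dot x,\dot y)=\max_{\dot x'\in\mathcal X,\ \dot y'\in\mathcal Y}\left(\dot x^\top A\dot y'-\dot x'^\top A\dot y\right).
$$

It is the sum of the players' nonnegative incentives to deviate. A profile with gap at most $\epsilon$ is therefore an **$\epsilon$-NE**.

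### 2.2 Counterfactual Regret Minimization

In iteration $t$, the players simultaneously choose $\dot x^t$ and $\dot y^t$. The loss vector $\dot\ell^t$ is $A\dot y^t$ for player 1 and $-A^\top\dot x^t$ for player 2. At a node $j$ of either player, write $x_j^t$ for the local strategy. The **counterfactual loss** and the **instantaneous regret** are

$$
\ell_j^t[a]=\dot\ell_j^t[a]+\sum_{j'\in C_{j,a}}\langle\ell_{j'}^t,x_{j'}^t\rangle,
\qquad
r_j^t=\langle\ell_j^t,x_j^t\rangle\mathbf 1-\ell_j^t .
$$

Since $x_j^t$ is a distribution,

$$
\langle x_j^t,r_j^t\rangle=0. \tag{2}
$$

For positive weights $\tau_1,\dots,\tau_T$, the **weighted counterfactual regret** and the **weighted average strategy** are

$$
\operatorname{Reg}_j^T=\max_{a\in\mathcal A_j}\sum_{t=1}^T\tau_t\,r_j^t[a],
\qquad
\bar x^T=\frac{\sum_{t=1}^T\tau_t\,\dot x^t}{\sum_{t=1}^T\tau_t},
$$

and $\bar y^T$ is defined in the same way.

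### 2.3 Weighted and Predictive CFR Variants

**PWCFR+** takes a second positive sequence $w_t$ and **predictions** $v_j^t$ of $r_j^t$. Starting from $R_j^0=0$, it computes

$$
\tilde R_j^t=[R_j^{t-1}+w_tv_j^t]^+,\qquad
x_j^t=\frac{\tilde R_j^t}{\|\tilde R_j^t\|_1},\qquad
R_j^t=[R_j^{t-1}+w_tr_j^t]^+, \tag{3}
$$

where $0/0$ means the uniform distribution. The usual predictions are $v_j^t=r_j^{t-1}$ with $r_j^0=0$, but our analysis allows any. Table 1 lists the variants considered here.

| Algorithm | Regret weight $w_t$ | Averaging weight $\tau_t$ | Prediction $v_j^t$ |
|---|---|---|---|
| WCFR+ | any | any | $0$ |
| PWCFR+ | any | any | any |
| DCFR+ | $\prod_{s=1}^{t-1}(1+s^{-\alpha})$ | $t^\gamma$ | $0$ |
| PDCFR+ | $\prod_{s=1}^{t-1}(1+s^{-\alpha})$ | $t^\gamma$ | $r_j^{t-1}$ |

*Table 1: The algorithms of Xu et al. [2024] as instances of (3). The last two store $R_j^t/w_t$ in place of $R_j^t$, which gives the same strategies.*

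## 3 The Difficulty Caused by Distinct Weighting Sequences

The algorithm tracks regret weighted by $w$, whereas the quality of its output depends on regret weighted by $\tau$. The final value of the first does not control the second. Take $w=(1,1)$ and $\tau=(1,\frac12)$, and suppose that an action has regrets $1$ and $-1$. Its $w$-weighted total is $0$, but its $\tau$-weighted total is $\frac12$.

However, $\frac12$ is the mean of the two $w$-weighted partial sums, $1$ and $0$. Such a representation exists whenever $\tau_t/w_t$ starts at $1$ and never increases. We should therefore bound every partial sum and then average the bounds.

Using the largest bound in place of the average would lose too much. For $w_t=t^{3/2}$, $\tau_t=t$ and prediction errors of norm one, the largest bound contributes $\sqrt{\sum_t t^3}\big/\sum_t t=1$ per node to the gap. The average contributes $O(T^{-1/4})$.

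## 4 Bounding Weighted Counterfactual Regret Directly

We begin with the standard passage from local regrets to equilibrium [Zinkevich et al., 2007; Farina et al., 2019]. Appendix A proves all three theorems of this section in full.

**Theorem 1.** *For any sequence of strategy profiles in a 2p0s IIG and any positive weights $\tau$,*

$$
\operatorname{gap}(\bar x^T,\bar y^T)\le\frac{\sum_{j\in\mathcal J}[\operatorname{Reg}_j^T]^+}{\sum_{t=1}^T\tau_t}.
$$

Bounding $\operatorname{Reg}_j^T$ as Section 3 suggests gives the main theorem.

**Theorem 2.** *Let both players of a 2p0s IIG run PWCFR+ with arbitrary predictions and positive weights such that $\{\tau_t/w_t\}_{t\le T}$ is non-increasing. Then $(\bar x^T,\bar y^T)$ has gap at most*

$$
\epsilon=\frac{1}{\sum_{t=1}^T\tau_t}\ \sum_{j\in\mathcal J_x\cup\mathcal J_y}\sqrt{\frac{\tau_1}{w_1}\sum_{t=1}^T\tau_tw_t\,\|r_j^t-v_j^t\|^2},
$$

*and hence is an $\epsilon$-NE.*

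Theorem 4 of Xu et al. [2024] asserts a $\sqrt2\,\epsilon$-NE under the same hypotheses. Their Theorem 3, on WCFR+, is exactly the case $v_j^t=0$.

For DCFR+ and PDCFR+, we have $\tau_1/w_1=1$ and $\tau_2/w_2=2^{\gamma-1}$, so monotonicity fails whenever $\gamma>1$. This includes the settings $(\alpha,\gamma)=(1.5,4)$ and $(2.3,5)$ that Xu et al. adopt on empirical grounds. The one-step inequality behind Theorem 2 covers these values too.

**Theorem 3.** *Let both players run DCFR+ or PDCFR+ with simultaneous updates, $\alpha>0$ and $\gamma\ge0$. Put $\kappa=\min\{\alpha,1\}$, and let $D$ bound $\|r_j^t-v_j^t\|$ for all $j$ and $t$. Then*

$$
\operatorname{gap}(\bar x^T,\bar y^T)\le 3\sqrt2\,(\gamma+1)\,|\mathcal J|\,D\;T^{-\kappa/2}.
$$

Instantaneous regrets are bounded in a finite game, so $D$ can be chosen to depend only on the game. Both settings above therefore converge at rate $O(T^{-1/2})$.

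## 5 Comparison with Existing Proofs

Table 2 lists what each proof uses to bound $\operatorname{Reg}_j^T$. Both proofs then finish with Theorem 1.

| Task | Xu et al. [2024] | This work |
|---|---|---|
| Setup | Identify (3) with optimistic OMD and show that play is independent of the step size | None |
| One iteration | Split the regret against a comparator into three terms, then apply Young's inequality once and a cited proximal inequality twice | Expand one square |
| Two sequences | Telescope weighted distances to the comparator, then optimize the step size | Apply Jensen's inequality |
| WCFR+ | Give a second proof from another cited OMD lemma | Set $v=0$ |

*Table 2: Ingredients of the two proofs.*

The smaller constant is a minor gain, since a different parameter in Young's inequality would also give it in the OMD proof. The main gain is that the auxiliary algorithm, its step size and its proximal inequalities are no longer needed. Prediction and weighting are also separated: the one-step inequality contains no weights, and the averaging step does not use the update rule.

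D'Orazio and Huang [2021] obtain the one-step inequality from the gradient of $\|[\cdot]^+\|^2$, a smoothness inequality and a convexity inequality. Their argument covers other potentials as well. For RM+, Lemma 1 replaces these facts by $\max\{a,b\}^2\le a^2+b^2$.

## 6 Conclusions and Future Research

The guarantee for PWCFR+ is the classical squared-norm bound for RM+, adjusted for the prediction and averaged over a random horizon. The same norm bound gives convergence of the discounted variants for all $\alpha>0$ and $\gamma\ge0$. Like the theorems of Xu et al. [2024], ours concern simultaneous updates, while their experiments alternate between the players. Nguyen et al. [2026] analyze several alternating variants and report that convergence is open even for unweighted predictive RM+. Extending the direct argument to that setting is a natural next problem.

## A Proof of Theorems

### A.1 Proof of Theorem 1

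*Proof.* Consider player 1 in iteration $t$, and put $u_j=\langle\ell_j^t,x_j^t\rangle$. By definition,

$$
r_j^t[a]=u_j-\sum_{j'\in C_{j,a}}u_{j'}-\dot\ell_j^t[a].
$$

For $\dot x'\in\mathcal X$, multiply by $\dot x'_j[a]$ and sum over $(j,a)$. By (1), every $u_j$ except $u_o$ cancels, leaving

$$
\sum_{j\in\mathcal J_x}\langle r_j^t,\dot x_j'\rangle=u_o-\dot x'^\top A\dot y^t .
$$

At $\dot x'=\dot x^t$ the left side vanishes by (2), so $u_o=(\dot x^t)^\top A\dot y^t$. Adding the corresponding identity for player 2 gives

$$
(\dot x^t)^\top A\dot y'-\dot x'^\top A\dot y^t=\sum_{j\in\mathcal J_x}\langle r_j^t,\dot x_j'\rangle+\sum_{j\in\mathcal J_y}\langle r_j^t,\dot y_j'\rangle .
$$

Multiply by $\tau_t$ and sum over $t$. Each block of $\dot x'$ and $\dot y'$ is nonnegative with mass at most one, so node $j$ contributes at most $[\operatorname{Reg}_j^T]^+$. Divide by $\sum_t\tau_t$ and maximize over $\dot x'$ and $\dot y'$. ∎

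### A.2 Proof of Theorem 2

*Proof.* Rescaling $\tau$ changes neither the average strategies nor $\epsilon$, so assume $\tau_1=w_1$. Fix a node $j$ and an action $a$, and drop the subscript $j$.

The vector $[R^{t-1}+w_tv^t]^+$ is a multiple of $x^t$, possibly zero, so it is orthogonal to $w_tr^t$ by (2). Lemma 1 below then gives $\|R^t\|^2\le\|R^{t-1}\|^2+w_t^2\|r^t-v^t\|^2$. Also $w_tr^t\le R^t-R^{t-1}$ by (3). Summing both inequalities from $R^0=0$, we get for every $k\le T$

$$
\sum_{t=1}^kw_t\,r^t[a]\le R^k[a]\le\sqrt{S_k},\qquad\text{where } S_k=\sum_{t=1}^kw_t^2\|r^t-v^t\|^2. \tag{4}
$$

The positive sequence $\tau_t/w_t$ starts at $1$ and never increases. Hence there is a random index $N\in\{1,\dots,T\}$ with $\Pr(N\ge t)=\tau_t/w_t$. Keeping the iterates fixed and averaging over $N$, we obtain from (4) and Jensen's inequality

$$
\sum_{t=1}^T\tau_t\,r^t[a]
=\mathbb E\sum_{t=1}^Nw_t\,r^t[a]
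\le\mathbb E\sqrt{S_N}
\le\sqrt{\mathbb E\,S_N}
=\sqrt{\sum_{t=1}^T\tau_tw_t\|r^t-v^t\|^2}.
$$

The right side is nonnegative and independent of $a$, so it bounds $[\operatorname{Reg}_j^T]^+$. Theorem 1 completes the proof. ∎

**Lemma 1** (cf. D'Orazio and Huang [2021]). *If $R,v,r\in\mathbb R^n$ satisfy $\langle[R+v]^+,r\rangle=0$, then*

$$
\|[R+r]^+\|^2\le\|R\|^2+\|r-v\|^2 .
$$

*Proof.* Let $z=\max\{R,-v\}=[R+v]^+-v$. The first expression gives $z\ge R$ and $\|z\|^2\le\|R\|^2+\|v\|^2$. The second gives $\langle z,r\rangle=-\langle v,r\rangle$. Therefore

$$
\|[R+r]^+\|^2\le\|z+r\|^2=\|z\|^2-2\langle v,r\rangle+\|r\|^2\le\|R\|^2+\|r-v\|^2 .\qquad∎
$$

### A.3 Proof of Theorem 3

*Proof.* Fix a node and drop its subscript. Put $d_t=t^\alpha/(t^\alpha+1)$ for $t\ge0$. Let $Q^0=0$ and $Q^t=R^t/w_t$ for $t\ge1$. Then (3) says that $[d_{t-1}Q^{t-1}+v^t]^+$ is a multiple of $x^t$ and that

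$$
Q^t=[d_{t-1}Q^{t-1}+r^t]^+ .
$$

Lemma 1 gives $\|Q^t\|^2\le d_{t-1}^2\|Q^{t-1}\|^2+D^2$. Since $d_{t-1}\le1$ and $d_{t-1}^2\,(1+(t-1)^\alpha)\le t^\alpha$, induction yields

$$
\|Q^t\|^2\le D^2\min\{t,\,1+t^\alpha\}\le2D^2t^\kappa\qquad(t\ge1).
$$

Next, $r^t\le Q^t-d_{t-1}Q^{t-1}$ and $Q^t\ge0$. For $1\le t<T$, we also have

$$
t^\gamma-(t+1)^\gamma d_t\le t^\gamma(1-d_t)\le T^\gamma t^{-\kappa}.
$$

Thus, for every action $a$,

$$
\begin{aligned}
\sum_{t=1}^Tt^\gamma r^t[a]
&\le T^\gamma Q^T[a]+\sum_{t=1}^{T-1}\bigl(t^\gamma-(t+1)^\gamma d_t\bigr)Q^t[a]\\
&\le\sqrt2\,D\,T^\gamma\Bigl(T^{\kappa/2}+\sum_{t=1}^{T-1}t^{-\kappa/2}\Bigr)\\
&\le3\sqrt2\,D\,T^{\gamma+1-\kappa/2}.
\end{aligned}
$$

The last step uses $\kappa\le1$ and $\int_0^Ts^{-\kappa/2}\,ds\le2T^{1-\kappa/2}$. Now apply Theorem 1 with $\sum_{t=1}^Tt^\gamma\ge T^{\gamma+1}/(\gamma+1)$. ∎
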